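\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcL}{\mathcal L}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\oV}{\overline V}
\newcommand{\uV}{\underline V}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
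\DeclareMathOperator{\trace}{Tr}

\begin{document}

\title{Zero-sum Games of Impulse Versus Continuous Control\\ by Piecewise Smooth Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Perninge's theorem that a zero-sum stochastic differential game of impulse versus continuous control, with payoff given by a backward stochastic differential equation, has a continuous value that satisfies the dynamic programming principle. The setting has compact action sets, Lipschitz dynamics and driver, and data of polynomial growth. Impulse costs are bounded away from zero, impulses do not move the state outwards beyond a fixed ball, and they are unprofitable at the terminal time. When the driver is jointly continuous, the value is the unique viscosity solution of polynomial growth to the associated Hamilton-Jacobi-Bellman-Isaacs obstacle problem.

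The proof applies Perron's method to finite minima and maxima of smooth functions, which It\^o's formula compares directly with both value functions. It needs no truncation of the number of impulses and no prior regularity of the value functions.
\end{abstract}

\section{Introduction}

Differential games originate with Isaacs~\cite{Isaacs}, and their formulation through non-anticipative strategies with Elliott and Kalton~\cite{EK}. Fleming and Souganidis~\cite{FS} identified the values of stochastic differential games as viscosity solutions of Hamilton-Jacobi-Bellman-Isaacs (HJBI) equations, and Buckdahn and Li~\cite{BL} did the same for payoffs defined by backward stochastic differential equations (BSDEs). Games of switching and of impulse control were studied by Tang and Hou~\cite{TH} and by Cosso~\cite{Cosso}. Azimzadeh~\cite{Azimzadeh} treated impulse against continuous control, under a precommitment on the number of impulses.

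This paper concerns the game of Perninge~\cite{P21}, which has no precommitment and allows unbounded coefficients and state dependent costs. The maximizer chooses an impulse control $u=(\tau_j,\beta_j)_{1\le j\le N}$ with impulses in $U$, and the minimizer chooses an $A$-valued process $\alpha$. The state $X=X^{t,x;u,\alpha}$ is right-continuous, starts from $X_{t-}=x$, and between interventions follows
\begin{align}\label{eq:sde}
dX_s=a(s,X_s,\alpha_s)ds+\sigma(s,X_s,\alpha_s)dW_s.
\end{align}
The $j^{\rm th}$ intervention moves the current state $y$ to $\Gamma(\tau_j,y,\beta_j)$ at the cost $\ell(\tau_j,y,\beta_j)$. Simultaneous interventions are carried out in order. Let $\Xi_s$ be the cost accumulated on $[t,s]$, with $\Xi_{t-}=0$. The payoff is $J(t,x;u,\alpha):=Y_t-\Xi_t$, where
\begin{align}\label{eq:bsde}
Y_s=\psi(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,\alpha_r)dr-\int_s^TZ_rdW_r-(\Xi_T-\Xi_s).
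\end{align}
(In \cite{P21} the same payoff is written with the left-continuous versions of $Y$ and $\Xi$.) The lower and upper values are
\begin{align*}
V_-(t,x):=\essinf_{\alpha^S}\esssup_{u}J(t,x;u,\alpha^S(u)),\qquad
V_+(t,x):=\esssup_{u^S}\essinf_{\alpha}J(t,x;u^S(\alpha),\alpha),
\end{align*}
where $\alpha^S$ and $u^S$ range over non-anticipative strategies. The associated quasi-variational inequality (HJBI-QVI) is
\begin{align}\label{eq:qvi}
\begin{cases}
\min\big\{v-\mcM v,\;-v_t-\inf_{\alpha\in A}H(t,x,v,Dv,D^2v,\alpha)\big\}=0&\text{on }[0,T)\times\R^n,\\
v(T,\cdot)=\psi,
\end{cases}
\end{align}
with $\mcM v(t,x):=\sup_{b\in U}\{v(t,\Gamma(t,x,b))-\ell(t,x,b)\}$ and
\begin{align*}
H(t,x,y,p,M,\alpha):=p\cdot a(t,x,\alpha)+\tfrac12\trace[\sigma\sigma^\top(t,x,\alpha)M]+f(t,x,y,\sigma^\top(t,x,\alpha)p,\alpha).
\end{align*}
The main result of \cite{P21} is that $V_-=V_+$. It is accompanied by continuity of the value, the dynamic programming principle (DPP), and the characterization of the value by \eqref{eq:qvi}. We reprove these results in Theorem~\ref{thm:main}, under Assumptions~\ref{ass:cost} and~\ref{ass:sde}, which are implied by those of \cite{P21}. The characterization by \eqref{eq:qvi} also needs continuity of $f$ in time, both here and in \cite{P21}; see Remark~\ref{rem:time}.

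The proof in \cite{P21} first establishes continuity and a DPP for games with at most $k$ impulses. It then bounds the expected number of impulses in a dominating class of controls, lets $k\to\infty$, and derives \eqref{eq:qvi} from small-time estimates. Later work on related games, with path dependence~\cite{P22} or random costs~\cite{P25}, proceeds by truncation and discretization.

We make no direct study of $V_\pm$. Instead we consider minima of finitely many smooth functions, each of which is a strict supersolution wherever it attains the minimum, and the analogous maxima. Such a function tells one of the players what to do at the points of a time grid, and It\^o's formula shows that it bounds both $V_-$ and $V_+$. The minimizer may use a wrong action between an impulse and the next grid point. However, every impulse loses the maximizer a fixed amount, and this absorbs the error however many impulses there are. Perron's method and the comparison principle then close the gap between the bounds. All assertions of the theorem follow at once, including the fact that $V_\pm$ are deterministic.

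The plan of enclosing the value between two Perron envelopes, with the DPP as a by-product, is that of the stochastic Perron method of Bayraktar and S\^irbu~\cite{BS}, which builds on Ishii~\cite{Ishii}. It was applied to robust switching in \cite{BCP} and to impulse control in \cite{BCS}. Closest to our argument is S\^irbu's asymptotic Perron method~\cite{Sirbu} for games without impulses, which uses grid strategies in the tradition of \cite{KS}. In these works the semisolutions are defined by martingale-type inequalities, which have to be proved again after each local modification. Ours are defined by pointwise inequalities, so the Perron step is elementary calculus. Piecewise classical semisolutions have been used in another setting in \cite{ETZ}, and \'Swi\k{e}ch~\cite{Swiech} obtained game values by verification from regularized viscosity solutions. The fixed point in Lemma~\ref{lem:fix} is the usual one for strategies with delay (see \cite{CR}). From \cite{P21} we borrow the weight function of Section~\ref{sec:fbsde} and the idea of following an optimal impulse in the comparison proof, but none of its results. Beyond basic SDE and BSDE theory, the only substantial result we quote is the Crandall-Ishii lemma.

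Section~\ref{sec:prel} contains the definitions and the theorem, and Section~\ref{sec:fbsde} two basic estimates. The verification argument is in Section~\ref{sec:ver} and the Perron argument in Section~\ref{sec:perron}. Section~\ref{sec:unique} proves comparison and concludes.

\section{Preliminaries\label{sec:prel}}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mcF_t)$, and let $A$ and $U$ be compact metric spaces. We use the following notation.
\begin{itemize}
\item $\E_t:=\E[\,\cdot\,|\mcF_t]$ and $Q:=[0,T]\times\R^n$. Points of $Q$ are also written $\xi=(t,x)$, and functions of $x$ are regarded as functions on $Q$.
\item $\Pi_{pg}$ consists of the functions on $Q$ that grow at most polynomially in $x$, uniformly in $t$. The class $\mcC$ consists of the $\varphi\in C^{1,2}(Q)$ for which $\varphi,\varphi_t,D\varphi,D^2\varphi$ have such growth.
\item $\mcA_{t,t+h}$ is the set of progressively measurable $A$-valued processes on $[t,t+h]$.
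\item $\mcU_{t,t+h}$ is the set of $u=(\tau_j,\beta_j)_{1\le j\le N}$ with $N<\infty$ a.s., stopping times $t\le\tau_1\le\dots\le\tau_N\le t+h$ and $\mcF_{\tau_j}$-measurable $\beta_j\in U$, whose total cost is square integrable for every $\alpha$.\footnote{It makes no difference below whether this is required for the given initial state or for all initial states.} We write $u_s$ for the part of $u$ with $\tau_j\le s$.
\end{itemize}
Relations between random variables hold almost surely, and ``a.e.'' refers to $ds\times d\Prob$.

\begin{defn}
A map $u^S:\mcA_{t,t+h}\to\mcU_{t,t+h}$ is a \emph{non-anticipative strategy} if, for every $s$, the equality $\alpha=\tilde\alpha$ a.e.\ on $[t,s]$ implies $(u^S(\alpha))_s=(u^S(\tilde\alpha))_s$. A map $\alpha^S:\mcU_{t,t+h}\to\mcA_{t,t+h}$ is one if, for every $s$, the equality $u_s=\tilde u_s$ implies $(\alpha^S(u))_s=(\alpha^S(\tilde u))_s$. The sets of these maps are $\mcU^S_{t,t+h}$ and $\mcA^S_{t,t+h}$.
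\end{defn}

\begin{ass}\label{ass:cost}
There are constants $C,\rho,k_f,\delta>0$ such that:
\begin{enumerate}[i)]
\item The driver $f:Q\times\R\times\R^d\times A\to\R$ is Borel measurable and continuous in $\alpha$, with $|f(t,x,0,0,\alpha)|\le C(1+|x|^\rho)$ and
\begin{align*}
|f(t,x,y,z,\alpha)-f(t,x',y',z',\alpha)|\le k_f\big((1+|x|^\rho+|x'|^\rho)|x-x'|+|y-y'|+|z-z'|\big).
\end{align*}
\item The functions $\psi$ and $\ell$ are continuous, $\ell\ge\delta$, and $|\psi(x)|+\ell(t,x,b)\le C(1+|x|^\rho)$.
\item $\psi(x)>\psi(\Gamma(T,x,b))-\ell(T,x,b)$ for all $(x,b)\in\R^n\times U$.
\end{enumerate}
\end{ass}

\begin{ass}\label{ass:sde}
\begin{enumerate}[i)]
\item The map $\Gamma:Q\times U\to\R^n$ is continuous, and $|\Gamma(t,x,b)|\le K_\Gamma\vee|x|$ for some $K_\Gamma>0$.
\item The coefficients $a$ and $\sigma$ are continuous on $Q\times A$, and Lipschitz in $x$ uniformly in $(t,\alpha)$.
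\end{enumerate}
\end{ass}

These follow from Assumptions 2.4 and 2.6 of \cite{P21} after enlarging $\rho$. The Lipschitz and H\"older conditions imposed there on $\psi$, $\ell$ and $\Gamma$ are not needed. The operator $\mcM$ is monotone. As $U$ is compact, $\mcM$ preserves both upper and lower semicontinuity, and its supremum is attained for u.s.c.\ functions.

\subsection{Viscosity solutions}

Let $J^+v$ and $J^-v$ be the parabolic super- and subjets of $v$ relative to $Q$, and let $\bar J^\pm v$ be their limiting versions \cite[Section 8]{CIL}. As in \cite{P21}, we use the following definition.

\begin{defn}\label{def:visc}
A locally bounded u.s.c.\ function $v$ is a \emph{subsolution} of \eqref{eq:qvi} if $v(T,\cdot)\le\psi$ and
\begin{align*}
\min\big\{v(t,x)-\mcM v(t,x),\;-r-\inf_{\alpha\in A}H(t,x,v(t,x),p,M,\alpha)\big\}\le0
\end{align*}
whenever $t<T$ and $(r,p,M)\in\bar J^+v(t,x)$. A \emph{supersolution} is a locally bounded l.s.c.\ function that satisfies the reverse inequalities, with $\bar J^-$ in place of $\bar J^+$. A \emph{viscosity solution} is a function that is both.
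\end{defn}

If $f$ is continuous, then so is $H$, and it is equivalent to test with the derivatives of $C^{1,2}$ functions that touch $v$ locally from above, respectively from below \cite[Section V.4]{FSoner}. For $\varphi\in C^{1,2}(Q)$ we write
\begin{gather*}
\mcL^\alpha\varphi:=a\cdot D\varphi+\tfrac12\trace[\sigma\sigma^\top D^2\varphi],\\
F^\alpha\varphi:=\varphi_t+H(\cdot,\varphi,D\varphi,D^2\varphi,\alpha),\qquad F\varphi:=\inf_{\alpha\in A}F^\alpha\varphi.
\end{gather*}

\subsection{Backward semigroups and the main theorem}

Let $(u,\alpha)\in\mcU_{t,t+h}\times\mcA_{t,t+h}$ and $\eta\in L^2(\mcF_{t+h})$. Let $(Y,Z)$ solve \eqref{eq:bsde} with $T$ replaced by $t+h$ and $\psi(X_T)$ by $\eta$, and set
\begin{align*}
G^{t,x;u,\alpha}_{t,t+h}[\eta]:=Y_{t-}:=Y_t-\Xi_t.
\end{align*}
The equation for $Y-\Xi$ is a standard Lipschitz BSDE, and its data are square integrable by Proposition~\ref{prop:mom} below. It therefore has a unique square integrable solution~\cite{EPQ}. For continuous $g\in\Pi_{pg}$ define
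\begin{align*}
\mcS^h_-g(t,x)&:=\essinf_{\alpha^S\in\mcA^S_{t,t+h}}\esssup_{u\in\mcU_{t,t+h}}G^{t,x;u,\alpha^S(u)}_{t,t+h}\big[g(t+h,X^{t,x;u,\alpha^S(u)}_{t+h})\big],\\
\mcS^h_+g(t,x)&:=\esssup_{u^S\in\mcU^S_{t,t+h}}\essinf_{\alpha\in\mcA_{t,t+h}}G^{t,x;u^S(\alpha),\alpha}_{t,t+h}\big[g(t+h,X^{t,x;u^S(\alpha),\alpha}_{t+h})\big].
\end{align*}
Thus $V_\pm(t,x)=\mcS^{T-t}_\pm\psi(t,x)$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:cost} and~\ref{ass:sde} hold.
\begin{enumerate}[a)]
\item The game has a value: there is a continuous deterministic $V\in\Pi_{pg}$ such that $V_-(t,x)=V_+(t,x)=V(t,x)$ for every $(t,x)\in Q$. It satisfies the dynamic programming principles
\begin{align*}
V(t,x)=\mcS^h_-V(t,x)=\mcS^h_+V(t,x),\qquad 0\le h\le T-t.
\end{align*}
\item The HJBI-QVI \eqref{eq:qvi} has at most one viscosity solution in $\Pi_{pg}$.
\item If $f$ is jointly continuous, then $V$ is that solution.
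\end{enumerate}
\end{thm}

\begin{rem}\label{rem:time}
Continuity of $f$ in time is not listed among the assumptions of \cite{P21}. It is used in the proof of the viscosity property there, where the infimum of the Hamiltonian is taken to be continuous in $t$. Part c) is false without it. Take $a=0$, $\sigma=0$, $\psi=0$, $\ell=1$, $\Gamma(t,x,b)=x$ and $f=\mathbf 1_{\{t=T/2\}}$. Then $V=0$, which is not a supersolution at $t=T/2$. Parts a) and b) require no continuity of $f$ in time.
\end{rem}

\section{Forward-backward SDEs with impulses\label{sec:fbsde}}

\subsection{An estimate for the controlled diffusion}

For $q\ge3$ let $\Phi_q(x):=1+((|x|-K_\Gamma)^+)^q$. Then $\Phi_q\in\mcC$, and Assumption~\ref{ass:sde} gives
\begin{align}\label{eq:Phi}
\Phi_q(\Gamma(t,x,b))\le\Phi_q(x),\qquad|\mcL^\alpha\Phi_q|+|\sigma^\top D\Phi_q|\le C\Phi_q.
\end{align}
Put $\mcK^\alpha\chi:=\chi_t+\mcL^\alpha\chi+k_f(|\chi|+|\sigma^\top D\chi|)$. We fix $\lambda=\lambda(q)>0$ so large that
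\begin{align}\label{eq:Psi}
\Psi_q(t,x):=e^{\lambda(T-t)}\Phi_q(x)\quad\text{satisfies}\quad\mcK^\alpha\Psi_q\le-\Psi_q\quad\text{for all }\alpha\in A.
\end{align}

\begin{prop}\label{prop:mom}
For each $q\ge3$ there is a $C$ such that $\E_t[\sup_{s}\Phi_q(X_s)^2]\le C\Phi_q(x)^2$ for all $\alpha$ and all $u$ with $N<\infty$ a.s.
\end{prop}

\begin{proof}
Impulses do not increase $\Phi_q$, so It\^o's formula and \eqref{eq:Phi} give
\begin{align*}
\Phi_q(X_s)\le\Phi_q(x)+C\int_t^s\Phi_q(X_r)dr+\int_t^s(\sigma^\top D\Phi_q)(r,X_r,\alpha_r)dW_r.
\end{align*}
Stop when $\Phi_q(X)$ reaches the level $L$, square, and apply Doob's and Gr\"onwall's inequalities. Then let $L\to\infty$.
\end{proof}

\subsection{A representation for the BSDE}

The next lemma is the usual linearization of a BSDE~\cite{EPQ}. We fix $(t,x,h,u,\alpha)$, abbreviate $G:=G^{t,x;u,\alpha}_{t,t+h}$, and write $\Delta P_s:=P_s-P_{s-}$.

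\begin{lem}\label{lem:lin}
Let $P$ be an adapted right-continuous process on $[t,t+h]$ with an $\mcF_t$-measurable initial value $P_{t-}$ and a.s.\ finitely many jumps. Suppose that between jumps
\begin{align*}
dP_s=\big(\mu_s-f(s,X_s,P_s,\hat Z_s,\alpha_s)\big)ds+\hat Z_sdW_s,
\end{align*}
and that $\E[|P_{t-}|^2+\sup_s|P_s|^2+\int_t^{t+h}(|\mu_s|^2+|\hat Z_s|^2)ds]<\infty$. Then, for each $\eta\in L^2(\mcF_{t+h})$, there is a continuous process $R>0$ such that
\begin{align}\label{eq:lin}
G[\eta]-P_{t-}=\E_t\Big[R_{t+h}(\eta-P_{t+h})+\int_t^{t+h}R_s\mu_sds+\sum_{t\le s\le t+h}R_s(\Delta P_s-\Delta\Xi_s)\Big].
\end{align}
For every $p\ge1$, $\E_t[\sup_s(R_s^p+R_s^{-p})]$ is bounded by a constant depending only on $p$, $k_f$ and $T$.
\end{lem}

\begin{proof}
There are progressively measurable $\zeta^1,\zeta^2$, bounded by $k_f$, such that
\begin{align*}
f(s,X_s,Y_s,Z_s,\alpha_s)-f(s,X_s,P_s,\hat Z_s,\alpha_s)=\zeta^1_s(Y_s-P_s)+\zeta^2_s\cdot(Z_s-\hat Z_s).
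\end{align*}
Let $dR_s=R_s(\zeta^1_sds+\zeta^2_sdW_s)$ with $R_t=1$. This stochastic exponential has the stated moments. Between jumps,
\begin{align*}
d\big(R(Y-P)\big)=-R\mu\,ds+R\big(Z-\hat Z+(Y-P)\zeta^2\big)dW,
\end{align*}
and the jumps of $R(Y-P)$ are $R(\Delta\Xi-\Delta P)$. The stochastic integral is a martingale by the Burkholder-Davis-Gundy and Cauchy-Schwarz inequalities. Integrate from $t-$ to $t+h$ and apply $\E_t$.
\end{proof}

Let $\tilde G$ be the semigroup of another driver $\tilde f$ satisfying Assumption~\ref{ass:cost}, and let $P$ be the solution that defines $\tilde G[\tilde\eta]$. Then $\mu=f-\tilde f$ along this solution, and the sum in \eqref{eq:lin} vanishes. Taking $\tilde f=f$ shows that $G$, and hence $\mcS^h_\pm$, is monotone. If instead $|f-\tilde f|\le\gamma(s)$ for a deterministic function $\gamma$ of time, we get
\begin{align}\label{eq:stab}
|G[\eta]-\tilde G[\tilde\eta]|\le C\big(\|\eta-\tilde\eta\|_{L^\infty}+\|\gamma\|_{L^1(0,T)}\big),\qquad C=C(k_f,T).
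\end{align}

\section{Dynamic programming inequalities\label{sec:ver}}

In this section and the next, $f$ is jointly continuous.

\begin{defn}\label{def:ul}
Let $(\varphi_i)$ be a finite family in $\mcC$.
\begin{enumerate}[a)]
\item $w=\min_i\varphi_i$ is an \emph{upper function} if $w(T,\cdot)\ge\psi$, $\inf_Q(w-\mcM w)>0$, and
\begin{align*}
F\varphi_i(\xi)<0\quad\text{whenever}\quad\varphi_i(\xi)=w(\xi).
\end{align*}
\item $v=\max_i\varphi_i$ is a \emph{lower function} if $v(T,\cdot)\le\psi$ and
\begin{align*}
F\varphi_i(\xi)>0\quad\text{whenever}\quad\varphi_i(\xi)=v(\xi)\ge\mcM v(\xi).
\end{align*}
\end{enumerate}
\end{defn}

Since $\mcM$ is monotone, the minimum of two upper functions is an upper function, and the maximum of two lower functions is a lower function. To get examples, fix $q>\rho\vee3$ and let $\bar w:=c\Psi_q$, with $c$ so large that $\bar w>|\psi|+\sup_\alpha|f(\cdot,0,0,\alpha)|$. By \eqref{eq:Phi} and \eqref{eq:Psi},
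\begin{align*}
\bar w-\mcM\bar w\ge\delta\qquad\text{and}\qquad F\bar w<0<F(-\bar w).
\end{align*}
So $\bar w$ is an upper function and $-\bar w$ is a lower function.

\begin{prop}\label{prop:ver}
Let $w$ be an upper function and $v$ a lower function. For $(t,x)\in Q$ and $0\le h\le T-t$,
\begin{align*}
\mcS^h_\pm w(t,x)\le w(t,x)\qquad\text{and}\qquad\mcS^h_\pm v(t,x)\ge v(t,x).
\end{align*}
In particular, by monotonicity, $v(t,x)\le V_\pm(t,x)\le w(t,x)$.
\end{prop}

For $h=0$ the first inequality follows from $w\ge\mcM w$, and the second from the option of not intervening. For $h>0$ the proof takes three lemmata. Fix $(t,x,h)$ and the grid $t_k:=t+kh/m$, $0\le k\le m$. Constants may depend on $(t,x,h,v,w)$, but not on $m$ or on the controls.

Let $g$ be either $w$ or $v$, with its family $(\varphi_i)$, and let $i(\xi)$ be the least $i$ with $\varphi_i(\xi)=g(\xi)$. Given $(u,\alpha)$, call the grid points and the intervention times \emph{update times}. With $\tau$ the last update time in $[t,s]$, set
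\begin{align*}
I_s:=i(\tau,X_\tau),\qquad P_s:=\varphi_{I_s}(s,X_s),\qquad P_{t-}:=g(t,x).
\end{align*}
The process $P$ jumps only at update times. At such a time $\tau$ we have $P_\tau=g(\tau,X_\tau)$, while $P_{\tau-}$ is one of the values $\varphi_i(\tau,X_{\tau-})$. Between update times It\^o's formula applies to a single smooth function. Hence Lemma~\ref{lem:lin} gives
\begin{align}\label{eq:key}
G[g(t+h,X_{t+h})]-g(t,x)=\E_t\Big[\int_t^{t+h}R_sF^{\alpha_s}\varphi_{I_s}(s,X_s)ds+\sum_{\tau}R_\tau(\Delta P_\tau-\Delta\Xi_\tau)\Big].
\end{align}
By Proposition~\ref{prop:mom} and Lemma~\ref{lem:lin}, each conditional moment of
\begin{align*}
\Lambda:=\sup_sR_s\cdot\sup_{s,i,\alpha}|F^\alpha\varphi_i(s,X_s)|
\end{align*}
is bounded by a constant.

Call $s\in[t_k,t_{k+1})$ \emph{quiet} if there is no intervention in $(t_k,s]$. For such $s$ put
\begin{align*}
e_s:=\sup_{i,\alpha}|F^\alpha\varphi_i(s,X_s)-F^\alpha\varphi_i(t_k,X_{t_k})|,
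\end{align*}
and put $e_s:=0$ otherwise. There are numbers $\eps_m\to0$, independent of the controls, such that
\begin{align}\label{eq:err}
\E_t\Big[\int_t^{t+h}R_se_sds\Big]\le\eps_m.
\end{align}
Indeed, for quiet $s$ the increment $X_s-X_{t_k}$ equals $\int_{t_k}^sa\,dr+\int_{t_k}^s\sigma\,dW$, and the latter has conditional second moment at most $C/m$. Let $\eps,L>0$. By uniform continuity on compact sets there is a $\theta>0$ such that, for large $m$, the event $e_s>\eps$ forces $\sup_r|X_r|>L$ or $|X_s-X_{t_k}|>\theta$. Since $R_se_s\le2\Lambda$, the Markov and Cauchy-Schwarz inequalities give
\begin{align*}
\E_t[R_se_s]\le C\eps+C\big(L^{-1}+(m\theta^2)^{-1}\big)^{1/2}.
\end{align*}
Letting $m\to\infty$, and then $L\to\infty$ and $\eps\to0$, proves \eqref{eq:err}.

\begin{lem}\label{lem:min}
There is an $\hat\alpha\in\mcA^S_{t,t+h}$ such that $\hat\alpha(u)$ on $[t,t_{k+1})$ is determined by $u_{t_k}$ for each $k<m$, and such that for every $u$, with $\alpha=\hat\alpha(u)$,
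\begin{align*}
G[w(t+h,X_{t+h})]\le w(t,x)+\eps_m+C/m.
\end{align*}
\end{lem}

\begin{proof}
Take $g=w$ and fix a dense sequence in $A$. Recursively in $k$, let $\hat\alpha(u)$ on $[t_k,t_{k+1})$ be the first term $\alpha$ of this sequence with $F^\alpha\varphi_{I_{t_k}}(t_k,X_{t_k})<0$. Such a term exists by Definition~\ref{def:ul}, and the choice is measurable. At time $t+h$ use any fixed action. This strategy has the stated dependence on $u$.

At quiet times the integrand in \eqref{eq:key} is at most $R_se_s$. At the other times it is at most $\Lambda$. Each intervention affects at most one grid interval, so the times that are not quiet have Lebesgue measure at most $\min(Nh/m,h)\le h\sqrt{N/m}$.

Let $\kappa:=\inf_Q(w-\mcM w)>0$. If $j\ge0$ impulses are made at the update time $\tau$, then
\begin{align*}
P_\tau-\Delta\Xi_\tau=w(\tau,X_\tau)-\Delta\Xi_\tau\le w(\tau,X_{\tau-})-j\kappa\le P_{\tau-}-j\kappa.
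\end{align*}
The sum in \eqref{eq:key} is therefore at most $-\kappa N\inf_sR_s$. Maximizing a quadratic in $\sqrt N$ gives, pathwise,
\begin{align*}
\Lambda h\sqrt{N/m}-\kappa N\inf_sR_s\le\frac{h^2\Lambda^2}{4\kappa m\inf_sR_s}.
\end{align*}
The right-hand side has conditional expectation at most $C/m$, and \eqref{eq:err} completes the proof.
\end{proof}

\begin{lem}\label{lem:max}
There is a $\hat u\in\mcU^S_{t,t+h}$ whose interventions before $t_{k+1}$ are determined by the a.e.\ class of $\alpha$ on $[t,t_k]$ for each $k<m$, and such that for every $\alpha$, with $u=\hat u(\alpha)$,
\begin{align*}
G[v(t+h,X_{t+h})]\ge v(t,x)-\eps_m.
\end{align*}
\end{lem}

\begin{proof}
Take $g=v$ and fix a dense sequence in $U$. The strategy intervenes only at $t_0,\dots,t_{m-1}$. At time $t_k$, as long as the current state $y$ satisfies $v(t_k,y)<\mcM v(t_k,y)$, it applies the first term $b$ of the sequence for which
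\begin{align*}
v(t_k,\Gamma(t_k,y,b))-\ell(t_k,y,b)>v(t_k,y).
\end{align*}
Each such impulse raises $v$ by at least $\delta$ and keeps the state in the ball of radius $K_\Gamma\vee|X_{t_k-}|$. The number of impulses at $t_k$ is thus bounded by a polynomial in $|X_{t_k-}|$. By Proposition~\ref{prop:mom}, $N$ has moments of all orders. By the same proposition and the growth of $\ell$, the total cost of $\hat u(\alpha)$ is square integrable against any continuous control and from any initial state. So $\hat u$ is a strategy, and it has the stated dependence on $\alpha$.

After the impulses at $t_k$ we have $v\ge\mcM v$ at $(t_k,X_{t_k})$. Hence $F^\alpha\varphi_{I_{t_k}}(t_k,X_{t_k})>0$ for every $\alpha\in A$. All times are quiet, so the integrand in \eqref{eq:key} is at least $-R_se_s$. The sum is non-negative, because
\begin{align*}
P_\tau-\Delta\Xi_\tau=v(\tau,X_\tau)-\Delta\Xi_\tau\ge v(\tau,X_{\tau-})\ge P_{\tau-}.
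\end{align*}
Now apply \eqref{eq:err}.
\end{proof}

\begin{lem}\label{lem:fix}
Let $(u^S,\alpha^S)\in\mcU^S_{t,t+h}\times\mcA^S_{t,t+h}$, with $\alpha^S=\hat\alpha$ or $u^S=\hat u$. Then there are controls $(u,\alpha)$ such that $u=u^S(\alpha)$ and $\alpha=\alpha^S(u)$ a.e.
\end{lem}

\begin{proof}
Let $\Theta:=\alpha^S\circ u^S$. One of the two maps is non-anticipative and the other has the delay described in Lemma~\ref{lem:min} or Lemma~\ref{lem:max}. So if two controls agree a.e.\ on $[t,t_k]$, their images under $\Theta$ agree a.e.\ on $[t,t_{k+1}]$. Any $\alpha^0$ agrees a.e.\ with $\Theta\alpha^0$ on the null set $[t,t_0]$. By induction, $\alpha:=\Theta^m\alpha^0$ agrees a.e.\ with $\Theta\alpha$ on $[t,t+h]$. Take $u:=u^S(\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ver}]
The strategy $\hat\alpha$ shows that $\mcS^h_-w(t,x)\le w(t,x)+\eps_m+C/m$. Given any $u^S$, Lemma~\ref{lem:fix} provides an $\alpha$ such that the pair $(u^S(\alpha),\alpha)$ has the form $(u,\hat\alpha(u))$. Hence the same bound holds for $\mcS^h_+w(t,x)$.

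Likewise, $\hat u$ shows that $\mcS^h_+v(t,x)\ge v(t,x)-\eps_m$. Given any $\alpha^S$, Lemma~\ref{lem:fix} provides a $u$ such that $(u,\alpha^S(u))$ has the form $(\hat u(\alpha),\alpha)$. Hence the same bound holds for $\mcS^h_-v(t,x)$. Let $m\to\infty$.
\end{proof}

\section{The envelopes as viscosity sub- and supersolutions\label{sec:perron}}

Let $\oV$ be the pointwise infimum of all upper functions, and $\uV$ the pointwise supremum of all lower functions. Then $\oV$ is u.s.c.\ and $\uV$ is l.s.c. At each point, both are limits along a sequence of such functions, so Proposition~\ref{prop:ver} gives
\begin{align}\label{eq:sand}
-\bar w\le\uV\le V_\pm\le\oV\le\bar w.
\end{align}

Suppose that $\oV<\varphi$ on a compact set, with $\varphi$ continuous. Then some upper function satisfies $w<\varphi$ on that set: take a finite subcover of the open sets $\{w<\varphi\}$, and the minimum of the corresponding functions. Covering $U$ in the same way shows that $\mcM\oV(\xi)<c$ implies $\mcM w(\xi)<c$ for some upper function $w$. The reverse statements hold for $\uV$ and lower functions.

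\begin{lem}\label{lem:glue}
Let $\varphi\in\mcC$, let $w$ be an upper function and let $v$ be a lower function.
\begin{enumerate}[a)]
\item Suppose that $\varphi(T,\cdot)\ge\psi$, that $\{\varphi\le w\}$ is compact, and that $F\varphi<0$ and $\varphi>\mcM(w\wedge\varphi)$ on this set. Then $w\wedge\varphi$ is an upper function.
\item Suppose that $\varphi(T,\cdot)\le\psi$, and that at each point of $\{\varphi\ge v\}$ we have $F\varphi>0$ or $\varphi<\mcM v$. Then $v\vee\varphi$ is a lower function.
\end{enumerate}
\end{lem}

\begin{proof}
Add $\varphi$ to the defining family. The conditions on the old members persist because $\mcM$ is monotone, and the conditions on $\varphi$ follow from the hypotheses. In a), the continuous function $\varphi-\mcM(w\wedge\varphi)$ is bounded away from zero on the compact set $\{\varphi\le w\}$. Elsewhere, $w\wedge\varphi-\mcM(w\wedge\varphi)\ge w-\mcM w$.
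\end{proof}

\begin{prop}\label{prop:perron}
$\oV$ is a subsolution and $\uV$ is a supersolution of \eqref{eq:qvi}.
\end{prop}

\begin{proof}
\emph{The subsolution inequality.} Let $\varphi\in C^{1,2}$ touch $\oV$ locally from above at $\xi_0\in[0,T)\times\R^n$. Suppose, for a contradiction, that $F\varphi(\xi_0)<0$ and $\varphi(\xi_0)>\mcM\oV(\xi_0)$. Let $0\le\chi\le1$ be a smooth function that equals $1$ near $\xi_0$ and is supported in a small compact neighbourhood $K\subset[0,T)\times\R^n$ of $\xi_0$. Replace $\varphi$ by
\begin{align*}
\chi\cdot(\varphi+|\xi-\xi_0|^4)+(1-\chi)(\bar w+1).
\end{align*}
The two inequalities at $\xi_0$ are unchanged. Now $\varphi\in\mcC$, $\varphi>\oV$ on $Q\setminus\{\xi_0\}$, and $\varphi=\bar w+1$ off $K$.

Choose an upper function $w\le\bar w$ with $\mcM w(\xi_0)<\varphi(\xi_0)$. By continuity there is a relatively open set $O$ with $\xi_0\in O\subset K$ on which $F(\varphi-\eps)<0$ and $\varphi-\eps>\mcM w$, for all small $\eps$. Decreasing $w$ preserves this, so we may also assume that $w<\varphi$ on the compact set $K\setminus O$. For small $\eps>0$ we then have $\{\varphi-\eps\le w\}\subset O$. By Lemma~\ref{lem:glue}, $w\wedge(\varphi-\eps)$ is an upper function. It is smaller than $\oV$ at $\xi_0$, a contradiction.

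\emph{The supersolution inequality.} Let $\varphi$ touch $\uV$ locally from below at $\xi_0$, and suppose that $F\varphi(\xi_0)>0$ or $\varphi(\xi_0)<\mcM\uV(\xi_0)$. Replace $\varphi$ by $\chi\cdot(\varphi-|\xi-\xi_0|^4)-(1-\chi)(\bar w+1)$. As above, there are a lower function $v\ge-\bar w$ and a neighbourhood $O$ of $\xi_0$ on which, for all small $\eps$, we have $F(\varphi+\eps)>0$ or $\varphi+\eps<\mcM v$. After increasing $v$, we have $\{\varphi+\eps\ge v\}\subset O$ for small $\eps>0$. Then $v\vee(\varphi+\eps)$ is a lower function that exceeds $\uV$ at $\xi_0$, again a contradiction.

\emph{The terminal condition.} Let $\Phi:=\Phi_q$, with $q$ as in the definition of $\bar w$, and let $\eps>0$. Choose a closed ball $B$ outside which $\eps\Phi^2>\eps\Phi+|\psi|+\bar w(0,\cdot)$. By Assumption~\ref{ass:cost}.iii there is an $\eps'\in(0,\eps)$ with $2\eps'\Phi<\psi-\mcM\psi(T,\cdot)$ on $B$. Since $\psi/\Phi$ vanishes at infinity, there is a $\tilde\psi\in C_c^\infty(\R^n)$ with $|\tilde\psi-\psi|\le\eps'\Phi$. Set
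\begin{align*}
\varphi_\pm(t,x):=\tilde\psi(x)\pm\big(\eps\Phi(x)^2+L(T-t)\big),\qquad K_\pm:=\{\pm\varphi_\pm\le\bar w\}.
\end{align*}
Then $\varphi_-(T,\cdot)\le\psi\le\varphi_+(T,\cdot)$. With $C$ independent of $L$, we have $K_\pm\subset[T-C/L,T]\times B$ and $|\varphi_\pm|\le C$ on $K_\pm$. Hence $F\varphi_+\le C-L$ on $K_+$, and $F\varphi_-\ge L-C$ on $K_-$.

The continuous function $\varphi_+-\mcM\varphi_+$ does not depend on $L$. By \eqref{eq:Phi}, on $\{T\}\times B$ it is at least $\psi-\mcM\psi-2\eps'\Phi>0$. It is therefore positive on $K_+$ for large $L$. For such $L$, Lemma~\ref{lem:glue} shows that $\bar w\wedge\varphi_+$ is an upper function and $(-\bar w)\vee\varphi_-$ is a lower function. Thus
\begin{align*}
\oV(T,\cdot)\le\psi+2\eps\Phi^2\qquad\text{and}\qquad\uV(T,\cdot)\ge\psi-2\eps\Phi^2,
\end{align*}
and we let $\eps\to0$.
\end{proof}

\section{Uniqueness of viscosity solutions and the value of the game\label{sec:unique}}

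We no longer assume that $f$ is continuous in time. We use the parabolic Crandall-Ishii lemma \cite[Theorem 8.3]{CIL} in the following form.

\begin{lem}\label{lem:CI}
Let $v_1,v_2$ be u.s.c.\ on $Q$, and let $v_1(t,x_1)+v_2(t,x_2)-\frac j2|x_1-x_2|^2$ have a local maximum at $(\hat t,\hat x_1,\hat x_2)$, where $\hat t<T$ and $j>0$. For $i=1,2$, suppose that $r$ is bounded from below over all $(r,p,M)\in J^+v_i(t,x)$ for which $(t,x,v_i(t,x))$ lies in a fixed neighbourhood of $(\hat t,\hat x_i,v_i(\hat t,\hat x_i))$ and $(p,M)$ lies in any given bounded set. Then, with $p=j(\hat x_1-\hat x_2)$, there are
\begin{align*}
(r,p,M_1)\in\bar J^+v_1(\hat t,\hat x_1)\qquad\text{and}\qquad(-r,-p,M_2)\in\bar J^+v_2(\hat t,\hat x_2)
\end{align*}
such that $y_1^\top M_1y_1+y_2^\top M_2y_2\le3j|y_1-y_2|^2$ for all $y_1,y_2\in\R^n$.
\end{lem}

In \cite{CIL} time runs in the opposite direction, $\hat t$ is an interior point, and the bound on $r$ is required also where $v_i$ is not close to $v_i(\hat t,\hat x_i)$. To reduce to that case, take $c_i$ slightly below $v_i(\hat t,\hat x_i)$, replace $v_i$ by $v_i\vee c_i$, and extend it by $c_i$ to negative times. The local maximum persists. Where the new function equals $c_i$ it has a minimum, so its superjets have $r=0$. Elsewhere its superjets are superjets of $v_i$.

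\begin{prop}\label{prop:comp}
If $v\in\Pi_{pg}$ is a subsolution and $w\in\Pi_{pg}$ is a supersolution of \eqref{eq:qvi}, then $v\le w$.
\end{prop}

\begin{proof}
First, $w\ge\mcM w$ at every $\xi\in[0,T)\times\R^n$. Indeed, the minimizers $\xi_j$ of $w+j|\cdot-\xi|^2$ over a compact neighbourhood of $\xi$ tend to $\xi$, and $J^-w(\xi_j)$ is non-empty for large $j$. So $w(\xi)\ge w(\xi_j)\ge\mcM w(\xi_j)$, and $\mcM w$ is l.s.c.

Let $\Psi:=\Psi_q$, with $q$ so large that $(|v|+|w|)/\Psi\to0$ as $|x|\to\infty$, uniformly in $t$. Suppose that $\theta:=\sup_Q(v-w)/\Psi>0$. The set $K:=\{v-w\ge\theta\Psi\}$ is then non-empty, compact and contained in $\{t<T\}$. Let $\xi^*=(t^*,x^*)$ maximize $v$ over $K$. We claim that
\begin{align}\label{eq:free}
v(\xi^*)>\mcM v(\xi^*).
\end{align}
If not, there is a $b\in U$ such that $\xi':=(t^*,\Gamma(\xi^*,b))$ satisfies $v(\xi')\ge v(\xi^*)+\ell(\xi^*,b)$. Also $w(\xi')\le w(\xi^*)+\ell(\xi^*,b)$ and $\Psi(\xi')\le\Psi(\xi^*)$. Hence $\xi'\in K$ and $v(\xi')>v(\xi^*)$, contrary to the choice of $\xi^*$.

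Put $\chi:=\theta\Psi+|\xi-\xi^*|^4$ and $\tilde v:=v-\chi$, so that $\tilde v-w$ has the strict maximum $0$ at $\xi^*$. Let $(t_j,x_j,y_j)$ maximize
\begin{align*}
\tilde v(t,x)-w(t,y)-\tfrac j2|x-y|^2
\end{align*}
over a compact neighbourhood of $(t^*,x^*,x^*)$. The maximum is non-negative, so $|x_j-y_j|\to0$. Semicontinuity and strictness then give
\begin{align*}
(t_j,x_j,y_j)\to(t^*,x^*,x^*),\quad j|x_j-y_j|^2\to0,\quad\tilde v(t_j,x_j)\to\tilde v(\xi^*),\quad w(t_j,y_j)\to w(\xi^*)=\tilde v(\xi^*).
\end{align*}
As $\mcM v$ is u.s.c., \eqref{eq:free} shows that $v(\xi)>\mcM v(\xi)$ whenever $(\xi,v(\xi))$ is close to $(\xi^*,v(\xi^*))$. At such points the subsolution inequality reads $r+\inf_\alpha H\ge0$. Since $H$ is bounded on bounded sets, this and the supersolution inequality for $w$ show that Lemma~\ref{lem:CI} applies to $\tilde v$ and $-w$ for large $j$. With $p=j(x_j-y_j)$, we obtain $(r,p,M_1)\in\bar J^+\tilde v(t_j,x_j)$ and $(r,p,-M_2)\in\bar J^-w(t_j,y_j)$.

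Add the derivatives of $\chi$ to the first jet and use the Lipschitz property of $f$. The two viscosity inequalities give
\begin{align*}
r+H(t_j,x_j,\tilde v(t_j,x_j),p,M_1,\alpha)+\mcK^\alpha\chi(t_j,x_j)&\ge0\qquad\text{for all }\alpha\in A,\\
r+\inf_{\alpha\in A}H(t_j,y_j,w(t_j,y_j),p,-M_2,\alpha)&\le0.
\end{align*}
By \eqref{eq:Psi}, $\mcK^\alpha\chi(t_j,x_j)\le-\theta+o(1)$, uniformly in $\alpha$. Subtract the inequalities, apply the matrix inequality to the columns of $\sigma(t_j,x_j,\alpha)$ and $\sigma(t_j,y_j,\alpha)$, and use the Lipschitz properties of $a$, $\sigma$ and $f$. This yields
\begin{align*}
\theta-o(1)\le C\big(j|x_j-y_j|^2+|x_j-y_j|+|\tilde v(t_j,x_j)-w(t_j,y_j)|\big).
\end{align*}
The right-hand side tends to $0$, contradicting $\theta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part b) follows from Proposition~\ref{prop:comp}.

Suppose that $f$ is jointly continuous. Propositions~\ref{prop:perron} and~\ref{prop:comp} give $\oV\le\uV$. By \eqref{eq:sand},
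\begin{align*}
V:=\uV=V_-=V_+=\oV,
\end{align*}
and this is a deterministic, continuous viscosity solution in $\Pi_{pg}$. For every lower function $v$ and upper function $w$, Proposition~\ref{prop:ver} and monotonicity give
\begin{align*}
v\le\mcS^h_\pm v\le\mcS^h_\pm V\le\mcS^h_\pm w\le w.
\end{align*}
Hence $\mcS^h_\pm V=V$. This proves c), and a) for continuous $f$.

It remains to prove a) when $f$ is only measurable in time. We approximate $f$ uniformly in its other variables. Let $\nu:=1+|x|^{\rho+1}+|y|+|z|$, so that $|f|\le C\nu$. For $j\ge0$ let $\chi_j$ be the function on $[1,\infty)$ that equals $1$ at $2^j$, vanishes at the other powers of $2$, and is linear in between. Then $\sum_j\chi_j=1$, at most two terms are non-zero at any point, and $|\chi_j'(\nu)|\le2/\nu$.

Fix $\eps>0$. The map $t\mapsto f(t,\cdot)$, extended by zero outside $[0,T]$, is bounded and measurable with values in the separable Banach space $C(\{\nu\le2^{j+1}\}\times A)$. Its mollifications therefore converge to it in $L^1$. So there is a mollification $f_j$ of $f$ in time for which
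\begin{align*}
\gamma_j(t):=\sup_{\{\nu\le2^{j+1}\}\times A}|f_j(t,\cdot)-f(t,\cdot)|\qquad\text{satisfies}\qquad\|\gamma_j\|_{L^1(0,T)}\le2^{-j-1}\eps.
\end{align*}
The driver $f^\eps:=\sum_j\chi_j(\nu)f_j$ is jointly continuous, and $|f^\eps-f|\le\gamma:=\sum_j\gamma_j$ with $\|\gamma\|_{L^1(0,T)}\le\eps$. It satisfies Assumption~\ref{ass:cost}.i with a larger $k_f$, because each $f_j$ obeys the same bounds as $f$ and $|\chi_j'(\nu)f_j|\le C$.

Let $V^\eps$ be the value of the game with driver $f^\eps$. The sets of controls and strategies do not depend on the driver, so \eqref{eq:stab} gives $|V_\pm-V^\eps|\le C\eps$ at every point of $Q$. Hence $V^\eps$ converges uniformly to a continuous $V\in\Pi_{pg}$, and $V_-=V_+=V$. Finally, \eqref{eq:stab} and the DPP for $V^\eps$ give $|\mcS^h_\pm V-V^\eps|\le C\eps$. Letting $\eps\to0$ yields $\mcS^h_\pm V=V$.
\end{proof}

\end{document}
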